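# The Size of Linear and Semidefinite Tests for the Marginal Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The probabilistic marginal problem is studied for a fixed number $n$ of attributes, each with a finite set of at least two states. Consistency of prescribed marginals is usually tested by covering their domains with a class that has the running intersection property. This gives a linear program with at most $n\tau$ inequalities, where $\tau$ is the size of the largest table in the best cover. It is proved that, for every class of domains, this size is optimal among all linear programs up to a factor depending only on $n$. It is also optimal among all semidefinite programs up to a further factor $(\log\tau)^n$. Both bounds persist when a small error, depending only on $n$, is tolerated. The proofs use natural conditional functions (NCFs) as inequalities valid for consistent systems. In particular, NCFs are constructed which show that, if the number of states is unrestricted, the sum-of-squares hierarchy becomes exact precisely at the level of the treewidth plus one.

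**KEYWORDS:** *marginal problem, running intersection property, natural conditional function, treewidth, extended formulation, sum of squares*

## 1. INTRODUCTION

The *marginal problem* asks whether given less-dimensional probability measures are the marginals of one multidimensional measure. Vorob'ev [20] and Kellerer [11] showed that pairwise agreement of the measures is always sufficient exactly when their domains have the *running intersection property*. Studený [19] proved the same for *natural conditional functions* (NCFs), and Atserias and Kolaitis [3] later treated positive semirings. For NCFs, Studený also gave an explicit formula deciding consistency over arbitrary domains. The probabilistic problem is NP-complete already for pairs of binary attributes [16].

The standard remedy is to enlarge the domains until the running intersection property holds, and then to look for agreeing measures on the enlarged domains. This junction tree method is a linear program [21, 12]. If every attribute has $q$ states, its size is of order $q^w$, where $w-1$ is the treewidth of the class of domains. The input can be far smaller. For all pairs of $n$ attributes it has order $q^2$, while the program has order $q^n$. The theorems above do not say whether a different program could avoid the enlargement.

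Several results point to a negative answer. Marx [15] showed, under the exponential time hypothesis, that the related constraint satisfaction problems admit no exponent $o(w/\log w)$. Komarath, Pandey, and Rahul [13] obtained the exact exponent $w$ for monotone arithmetic circuits. For all pairs of binary attributes, superpolynomial lower bounds are due to Fiorini et al. [9] for linear programs and to Lee, Raghavendra, and Steurer [14] for semidefinite programs. Bounds exponential in the treewidth are known for linear programs on proper minor-closed classes of graphs [1], and for some specially chosen sets of binary vectors [7]. These bounds for programs do not determine the exponent for a given class of domains.

In this article we determine it for every class, in both the linear and the semidefinite case, without any complexity hypothesis. The number $n$ of attributes is fixed. The numbers of states are at least two and may differ. Let $\tau$ be the size of the largest table in the best enlargement. The main result (Theorem 2) says that every linear test of consistency has size at least $c\tau$, and every semidefinite test has size at least $c\tau/(\log\tau)^n$. This remains true for tests that err by a small $\delta$. The positive constants $c$ and $\delta$ depend only on $n$.

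The second section defines the tests and collects the facts we need. In the third section we construct NCFs whose nonnegativity cannot be seen on small sets of attributes. They show that, with unrestricted state spaces, the sufficient treewidth condition of Wainwright and Jordan [21] for the sum-of-squares hierarchy is also necessary (Theorem 1). The fourth section turns these NCFs into lower bounds for arbitrary tests. It adapts the random restriction method of [14], whose general upper and lower bounds have different exponents, so that nothing is lost in the exponent. The central construction is given in the Appendix.

## 2. BASIC CONCEPTS AND FACTS

Throughout we consider the following situation.

> **(S)** $N$ is a set of $n\ge1$ attributes, and $\mathcal Z$ is a class of nonempty subsets of $N$ with union $N$. Each $i\in N$ has a nonempty finite set of states $X_i$. For $I\subset N$ we put $X_I=\prod_{i\in I}X_i$, with $\operatorname{card}X_\emptyset=1$. The projection of $x\in X_N$ to $X_I$ is denoted by $x_I$.

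Logarithms are to base 2. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

**DEFINITION 1** (NCF, local function) *An* NCF *on $X_N$ is a function $\kappa:X_N\to\{0,1,2,\dots\}$ with minimum $0$. Its* marginal *on $I$ is $\kappa^I(x_I)=\min\{\kappa(x');\ x'_I=x_I\}$.*

*Let $\mathcal K$ be a class of subsets of $N$. A real function $f$ on $X_N$ is* $\mathcal K$-local *iff $f(x)=\sum_{I\in\mathcal K}f_I(x_I)$ for some real functions $f_I$ of arbitrary sign.*

**DEFINITION 2** (Consistency, consonancy, decomposable cover) *A system of probability measures, or of NCFs, on the sets $X_Z$, $Z\in\mathcal Z$, is* consistent *iff its members are marginals of a single measure, or NCF, on $X_N$. It is* consonant *iff any two members have the same marginal on their common attributes.*

*A* decomposable cover *of $\mathcal Z$ is a class $\mathcal W$ of nonempty subsets of $N$ such that each $Z\in\mathcal Z$ lies in a member of $\mathcal W$, and such that some ordering $W_1,\dots,W_s$ of $\mathcal W$ has the running intersection property*
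$$\forall j\ge2\ \ \exists l<j\qquad W_j\cap(W_1\cup\dots\cup W_{j-1})\subset W_l .\tag{$*$}$$
*Taking minima over decomposable covers, put*
$$w=\min_{\mathcal W}\max_{W\in\mathcal W}\operatorname{card}W,\qquad \tau=\min_{\mathcal W}\max_{W\in\mathcal W}\operatorname{card}X_W .$$
*A set $I\subset N$ is* small *iff $\operatorname{card}X_I<\tau$.*

Over a class satisfying $(*)$, every consonant system is consistent. For measures see [20, 11], and for NCFs see [19, Theorem 2].

We regard a system of measures as a point $p=(p_Z)_{Z\in\mathcal Z}$ in the space of all systems of real functions on the sets $X_Z$. The distance between $p$ and $p'$ is $\max_Z\sum_{a\in X_Z}|p_Z(a)-p'_Z(a)|$.

**DEFINITION 3** (Test, size, accuracy) *A* semidefinite test of size $r\ge1$ *consists of an affine space $L$ of pairs $(p,v)$, where $v$ is a finite vector of auxiliary real variables, and an affine map $\Lambda$ from $L$ to symmetric $r\times r$ matrices. It* accepts *$p$ iff $\Lambda(p,v)\succeq0$ for some $(p,v)\in L$. The test is* linear *iff the values of $\Lambda$ are diagonal.*

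*A test is* $\delta$-accurate *iff it accepts all consistent systems of probability measures, and every accepted point is within distance $\delta$ of such a system. It is* exact *iff it is $0$-accurate.*

Thus the size of a linear test is its number of inequalities. Equations and auxiliary variables are free of charge. The coefficients may depend in any way on $\mathcal Z$ and on the state spaces. In optimization, exact tests are called extended formulations of the marginal polytope.

**LEMMA 1** *There is an exact linear test of size at most $n\tau$.*

*Proof* Take a decomposable cover attaining $\tau$. A set $W_j$ that brings no new attribute lies in an earlier set and can be deleted, so at most $n$ sets remain. Use the entries of a table on each $X_W$ as auxiliary variables, and require them to be nonnegative. Normalization, consonancy, and agreement with $p$ are equations. The test is exact by $(*)$. ■

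**EXAMPLE 1** Let $q_i=\operatorname{card}X_i$. For the cycle $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$ one has to choose a chord, and
$$\tau=\min\{q_1q_3\max(q_2,q_4),\ q_2q_4\max(q_1,q_3)\}.$$
If $\mathcal Z$ consists of all pairs of attributes, then $\tau=\operatorname{card}X_N$, and the test simply searches for the whole simultaneous measure.

A $\mathcal Z$-local NCF has a nonnegative expectation, and this expectation is a linear function of the marginals. So it gives an inequality that every test must respect. The next lemma is the usual factorization argument [22, 9, 10] in the form we need.

**LEMMA 2** *Given a $\delta$-accurate test of size $r$, there are matrices $B_x\succeq0$ $(x\in X_N)$ of order $r+1$ with the following property. Whenever $f=\sum_Zf_Z$ is a nonnegative $\mathcal Z$-local function and $\gamma\ge\delta\sum_Z\max|f_Z|$, there is $A\succeq0$ such that*
$$f(x)+\gamma=\operatorname{tr}(AB_x)\qquad\text{for all }x\in X_N .$$
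*For a linear test all these matrices can be taken diagonal.*

*Proof* Put $\Phi=\{z\in L;\ \Lambda(z)\succeq0\}$. The affine function
$$e(p,v)=\gamma+\sum_Z\sum_{a\in X_Z}f_Z(a)p_Z(a)$$
is at least $\gamma$ when $p$ is consistent. Hence it is nonnegative on $\Phi$.

Let $z_0$ be a relatively interior point of $\Phi$. Every $\Lambda(z)$ with $z\in\Phi$ vanishes on the kernel of $\Lambda(z_0)$. Restrict $L$ to the affine hull of $\Phi$, and restrict the matrices to the range of $\Lambda(z_0)$. Then $z_0$ is strictly feasible. Semidefinite duality gives $A'\succeq0$ and $\alpha\ge0$ with $e(z)=\operatorname{tr}(A'\Lambda(z))+\alpha$ on $\Phi$. For a linear test, Farkas' lemma gives this directly with a diagonal $A'$.

Choose $z_x\in\Phi$ whose first component is the system of marginals of the Dirac measure at $x$. Put $B_x=\Lambda(z_x)\oplus1$ and $A=A'\oplus\alpha$. ■

Let $G$ be the graph on $N$ in which two attributes are adjacent iff they lie in a common $Z\in\mathcal Z$. A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Every vertex and every edge must lie in a bag, and the nodes containing a given vertex must form a subtree. It is standard that every clique lies in a bag, and that the distinct nonempty bags can be ordered so as to satisfy $(*)$. The treewidth of $G$ is $w-1$.

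**DEFINITION 4** (Bramble) *A* bramble *in a graph is a sequence $C_1,\dots,C_m$ of nonempty connected sets of vertices, any two of which intersect or are joined by an edge. Repetitions are allowed, and we always take $m\ge2$. The bramble* escapes *a class $\mathcal K$ iff each $I\in\mathcal K$ is disjoint from some $C_j$.*

We use the theorem of Seymour and Thomas [18]: *if a nonempty graph has no tree decomposition with bags of at most $k$ vertices, then it has a bramble escaping all sets of at most $k$ vertices.* It has the following weighted form.

**LEMMA 3** *If $\operatorname{card}X_i\ge2$ for all $i$, then $G$ has a bramble escaping the class of small sets.*

*Proof* Put $k_i=\lceil\lambda\log\operatorname{card}X_i\rceil$, where $\lambda>0$. The sum $\sum_{i\in I}k_i$ is at most $\lambda\log(\tau-1)+n$ if $I$ is small, and at least $\lambda\log\tau$ otherwise. Hence, for large $\lambda$, there is an integer $k\ge0$ such that $I$ is small iff $\sum_{i\in I}k_i\le k$.

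Form $G'$ by replacing each $i$ with a clique of $k_i$ copies and joining all copies of adjacent attributes. Suppose that $G'$ has a tree decomposition with bags of at most $k$ vertices. Replace each bag by the set of attributes all of whose copies it contains. Cliques lie in bags, and nonempty intersections of subtrees are subtrees. We therefore get a tree decomposition of $G$ with small bags, contrary to the definition of $\tau$.

So $G'$ has a bramble escaping all sets of at most $k$ vertices. Its projection to $N$ is a bramble in $G$. It escapes the small sets, because a small set has at most $k$ copies in total. ■

## 3. NCFs WITHOUT LOCAL DECOMPOSITIONS

In this section we are free to choose the state spaces, and we denote them by $Y_i$. We first reduce a general class to the class of all pairs by copying values along connected sets, a device familiar from constraint satisfaction [15].

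Let $C_1,\dots,C_m$ be a bramble in $G$. Let $T_1,\dots,T_m$ be nonempty finite sets with product $T$. Put
$$Y_i=\prod_{j:\,i\in C_j}T_j,\qquad \iota(t)_i=(t_j)_{j:\,i\in C_j}\quad(t\in T),\tag{1}$$
where an empty product is a singleton. The $j$th component of $y_i$ is denoted by $y_{i,j}$. We call a function on $T$ *pairwise* iff it has the form $\sum_{j<l}\varphi_{jl}(t_j,t_l)$ with integer-valued $\varphi_{jl}$.

**LEMMA 4** *For every pairwise NCF $\varphi$ on $T$ there is a $\mathcal Z$-local NCF $\kappa$ on $Y_N$ with $\kappa\circ\iota=\varphi$.*

*Proof* For $j<l$ choose $a(j,l)\in C_j$ and $b(j,l)\in C_l$ that are equal or adjacent. Let $\nu(y)$ be the number of pairs $(j,\{a,b\})$ such that $\{a,b\}$ is an edge inside $C_j$ and $y_{a,j}\ne y_{b,j}$. As each $C_j$ is connected, $\nu(y)=0$ iff $y\in\iota(T)$. Put
$$\kappa(y)=\sum_{j<l}\varphi_{jl}\bigl(y_{a(j,l),j},\,y_{b(j,l),l}\bigr)+M\nu(y).$$
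This function is $\mathcal Z$-local and satisfies $\kappa\circ\iota=\varphi$. For a large integer $M$ it is also nonnegative outside $\iota(T)$. ■

The following proposition is the key to the semidefinite case.

**PROPOSITION 1** *Let $m\ge2$, and let $\mathcal P$ be the class of all proper subsets of $\{1,\dots,m\}$. There are finite sets $T_1,\dots,T_m$ and a pairwise NCF on their product which is not a sum of squares of $\mathcal P$-local functions.*

It is proved in the Appendix. Large state spaces matter here, since for binary attributes sets of about $m/2$ coordinates always suffice [8].

**COROLLARY 1** *Suppose that $G$ has a bramble escaping a nonempty class $\mathcal K$. Then each of the following exists on suitable finite state spaces $Y_i$:*

*(a) a $\mathcal Z$-local NCF $\kappa$ and a point $y^\circ$ with $\kappa(y^\circ)=1$ and $\kappa^I(y^\circ_I)=0$ for all $I\in\mathcal K$;*

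*(b) a $\mathcal Z$-local NCF which is not a sum of squares of $\mathcal K$-local functions.*

*Proof* For (a), take $T_j=\{0,1\}$ and $\varphi(t)=(t_1+\dots+t_m-1)^2$. This is the function used in [9], and it has the same zeros as the NCFs in [19, Lemma 7]. Apply Lemma 4 and put $y^\circ=\iota(0,\dots,0)$. If $I\cap C_j=\emptyset$, then the image of the $j$th unit vector is a zero of $\kappa$ that agrees with $y^\circ$ on $I$.

For (b), apply Lemma 4 to the NCF $\varphi$ of Proposition 1. If $g$ is $\mathcal K$-local, then $g\circ\iota$ is $\mathcal P$-local, because the bramble escapes $\mathcal K$. A representation of $\kappa$ as a sum of squares would therefore give one of $\varphi$. ■

We can now locate the exact level of the usual hierarchies. Let $\mathcal N_k$ be the class of nonempty sets of at most $k$ attributes.

**THEOREM 1** *For every class $\mathcal Z$ and every $k\ge1$ the following conditions are equivalent:*

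*(a) $w\le k$;*

*(b) for all finite state spaces, every $\mathcal Z$-local NCF is a sum of squares of $\mathcal N_k$-local functions.*

*If $\mathcal Z\subset\mathcal N_k$, they are also equivalent to each of the following:*

*(c) for all finite state spaces, every consonant system of probability measures over $\mathcal N_k$ has a consistent subsystem over $\mathcal Z$;*

*(d) the same holds for NCFs.*

*Proof* Assume (a), and take a decomposable cover $W_1,\dots,W_s$ within $\mathcal N_k$. Then (c) and (d) follow from $(*)$. For (b), write the NCF as $\sum_jf_j(x_{W_j})$. Let $f'$ be the minimum of $f_s$ over the attributes that occur only in $W_s$. Split off the nonnegative term $f_s-f'$, and use $(*)$ to add $f'$ to an earlier term. What remains is the marginal NCF on $W_1\cup\dots\cup W_{s-1}$. By induction, the NCF is a sum of nonnegative functions of the single sets $W_j$. Each of them is the square of such a function.

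If (a) fails, then $G$ has a bramble $C_1,\dots,C_m$ escaping $\mathcal N_k$. So (b) fails by Corollary 1(b).

For (c) and (d), use (1) with $T_j=\{1,\dots,m-1\}$. A set $I\in\mathcal N_k$ meets at most $m-1$ terms of the bramble. Assign distinct values $t_j$ to these terms uniformly at random. This defines a measure $P_I$ on $Y_I$, and these measures are consonant. So are the NCFs equal to $0$ on the support of $P_I$ and to $1$ elsewhere.

Consistency over $\mathcal Z$ would give, in either case, a point $y$ with $P_Z(y_Z)>0$ for all $Z\in\mathcal Z$. By connectedness, $y=\iota(t)$ for some $t$. Any two terms of the bramble meet a common $Z$, so $t_1,\dots,t_m$ are distinct. This is impossible. ■

**REMARK 1** Conditions (c) and (d) are included for comparison. Treewidth characterizations of local consistency and of the Sherali–Adams hierarchy are known [2, 5]. The new implication is (b) $\Rightarrow$ (a). By duality, it says that the Lasserre hierarchy is exact for all state spaces at no earlier level than the linear hierarchy.

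## 4. LOWER BOUNDS FOR TESTS

We return to given state spaces $X_i$ with $\operatorname{card}X_i\ge2$. In this section $\mathcal K$ is the class of small sets. Note that $\emptyset\in\mathcal K$ and $N\notin\mathcal K$.

Let $\kappa=\sum_Z\kappa_Z$ be a nonzero $\mathcal Z$-local NCF on an auxiliary space $Y_N$. A *substitution* $h$ is a family of maps $h_i:X_i\to Y_i$, and we write $h(x)=(h_i(x_i))_{i\in N}$. We choose all the values $h_i(a)$ independently and uniformly. The symbols $\mathbb E_h,\mathbb E_x,\mathbb E_y$ denote uniform averages over substitutions, $X_N$, and $Y_N$. For each fixed $x$, the point $h(x)$ is uniform on $Y_N$.

Each function $\kappa\circ h$ is nonnegative and $\mathcal Z$-local. Let $\gamma>0$ and $\delta=\gamma/\sum_Z\max|\kappa_Z|$. By Lemma 2, a $\delta$-accurate test of size $r$ gives matrices $A_h,B_x\succeq0$ of order $r+1$ such that
$$\kappa(h(x))+\gamma=\operatorname{tr}(A_hB_x)\qquad\text{for all }h,x.\tag{2}$$

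We treat linear tests first. A *sunflower with core* $I\in\mathcal K$ is a nonempty subset of $X_N$ whose points agree on $I$ and have pairwise different states at every attribute outside $I$. A single point is a sunflower. The next proof follows the argument of Erdős and Rado [6].

**LEMMA 5** *Every $R\subset X_N$ can be partitioned into sunflowers with small cores so that, for each $t\ge1$, at most $(nt)^n\operatorname{card}X_N/\tau$ points lie in parts of cardinality $t$.*

*Proof* Repeatedly remove a largest sunflower with a small core. It suffices to bound the cardinality of a nonempty set $R'$ in which all such sunflowers have at most $t$ points.

Let $R''\subset R'$ be a nonempty set of points agreeing on a small set $I$. Take a maximal sunflower with core $I$ in $R''$. Every point of $R''$ agrees with one of its at most $t$ members at some attribute outside $I$. Hence, for some $i\notin I$, a fraction at least $1/(nt)$ of the points of $R''$ agree on $I\cup\{i\}$.

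Start with $R''=R'$ and $I=\emptyset$, and repeat this step until $I$ is no longer small. At most $n$ steps are needed. At most $\operatorname{card}X_N/\tau$ points can agree on the final $I$, and the bound follows. ■

The next proof weighs the entries of (2) and estimates each term of the factorization separately, as in [4, 17].

**PROPOSITION 2** *Let $\kappa$ and $y^\circ$ be as in Corollary 1(a). There are $c,\delta>0$, depending only on $\mathcal Z$ and $\kappa$, such that every $\delta$-accurate linear test has size at least $c\tau$.*

*Proof* Put $\pi=1/\operatorname{card}Y_N$ and $\gamma=\pi^2/4$, and take $\delta$ as in (2). Define
$$u(y)=\begin{cases}1&\text{if }y=y^\circ,\\-2/\pi&\text{if }\kappa(y)=0,\\0&\text{otherwise.}\end{cases}$$
Then
$$\mathbb E_y\,u(y)(\kappa(y)+\gamma)\ge\pi-2\gamma/\pi=\pi/2.\tag{3}$$

Consider a sunflower $R$ with $t$ points and core $I$, and condition on the values of $h$ at the common states of the core. If these values do not form $y^\circ_I$, then $\sum_{x\in R}u(h(x))\le0$. Otherwise the $t$ events $\kappa(h(x))=0$ are independent. Each has probability at least $\pi$, since $\kappa^I(y^\circ_I)=0$. The sum is at most $t$, and it is positive only if fewer than $\p t/2$ of these events occur, where $\p=\pi$. By the Chernoff bound this has probability at most $e^{-\pi t/8}$. So the positive part of the sum has expectation at most $te^{-\pi t/8}$.

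Lemma 5 now gives, for every $R\subset X_N$,
$$\mathbb E_h\Bigl(\sum_{x\in R}u(h(x))\Bigr)^{+}\le\frac{C\operatorname{card}X_N}{\tau},\qquad C=\sum_{t\ge1}(nt)^ne^{-\pi t/8}.\tag{4}$$

For a linear test, (2) reads $\kappa(h(x))+\gamma=\sum_{s=1}^{r+1}a_s(h)b_s(x)$ with nonnegative factors. Omit the zero terms and rescale so that $\max b_s=1$. Then $a_s\le K$, where $K=\gamma+\max\kappa$. The function $b_s$ is the average of the indicators of the sets $\{x;\ b_s(x)>\theta\}$ over $\theta\in(0,1)$. Hence (4) yields
$$\mathbb E_h\mathbb E_x\,u(h(x))a_s(h)b_s(x)\le KC/\tau .$$
Summing over $s$ and using (3), we get $\pi/2\le(r+1)KC/\tau$. Finally, $r+1\le2r$. ■

We turn to semidefinite tests. A matrix-valued function of $h$ has *degree at most $d$* iff it is a sum of functions each depending on at most $d$ of the variables $h_i(a)$. Below, $\|\cdot\|$ is the Frobenius norm. The splitting in the next proof is taken from [14].

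**LEMMA 6** *Let $\psi:Y_N\to[-1,1]$ satisfy $\mathbb E_y\,\psi g^2\ge0$ for all $\mathcal K$-local $g$. Suppose that $0\preceq B_x\preceq\beta\,\mathrm{Id}$ and $\mathbb E_xB_x\preceq\mathrm{Id}$, and put*
$$F(h)=-\mathbb E_x\,\psi(h(x))B_x .$$
*Then every square matrix function $M(h)$ of the same order and of degree at most $d$ satisfies*
$$\mathbb E_h\operatorname{tr}(M^{\top}FM)\le2\bigl(\beta(1+d)^n/\tau\bigr)^{1/2}\,\mathbb E_h\|M\|^2 .$$

*Proof* For each variable $h_i(a)$, choose an orthonormal basis of functions on $Y_i$ containing the constant $1$. Expansion in the product basis gives an orthogonal decomposition $M=\sum_SM_S$. Here $S$ runs over sets of at most $d$ pairs $(i,a)$, and $M_S$ collects the terms whose nonconstant factors are indexed exactly by $S$.

Put $J(S,x)=\{i;\ (i,x_i)\in S\}$, and define
$$U_x=B_x^{1/2}M,\qquad V_x=B_x^{1/2}\sum_{S:\,J(S,x)\in\mathcal K}M_S,\qquad R_x=U_x-V_x .$$
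Fix $x$, and fix all variables other than the $h_i(x_i)$. Every entry of $V_x$ is then a $\mathcal K$-local function of $h(x)$. Hence $\mathbb E_h\,\psi(h(x))\|V_x\|^2\ge0$. By orthogonality, $\mathbb E_h\|V_x\|^2\le\mathbb E_h\|U_x\|^2$. Therefore
$$\begin{aligned}\mathbb E_h\operatorname{tr}(M^\top FM)&=-\mathbb E_x\mathbb E_h\,\psi(h(x))\|U_x\|^2\\&\le\mathbb E_x\mathbb E_h\,\|R_x\|\,(\|U_x\|+\|V_x\|)\\&\le2\,(\mathbb E_x\mathbb E_h\|R_x\|^2)^{1/2}(\mathbb E_x\mathbb E_h\|U_x\|^2)^{1/2}.\end{aligned}$$
Since $\mathbb E_xB_x\preceq\mathrm{Id}$, we have $\mathbb E_x\mathbb E_h\|U_x\|^2\le\mathbb E_h\|M\|^2$.

For fixed $S$, the probability over $x$ that $J(S,x)\notin\mathcal K$ is at most
$$\sum_{I\notin\mathcal K}\frac{d^{\operatorname{card}I}}{\operatorname{card}X_I}\le\frac{(1+d)^n}{\tau}.$$
Using $B_x\preceq\beta\,\mathrm{Id}$ and orthogonality again, we obtain
$$\mathbb E_x\mathbb E_h\|R_x\|^2\le\beta(1+d)^n\tau^{-1}\,\mathbb E_h\|M\|^2 .$$
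The two estimates give the claim. ■

**PROPOSITION 3** *Let $\kappa$ be as in Corollary 1(b). There are $c,\delta>0$, depending only on $\mathcal Z$, $\mathcal K$, and $\kappa$, such that every $\delta$-accurate semidefinite test has size at least $c\tau/(\log\tau)^n$.*

*Proof* We proceed in three steps.

I. *Separation and normalization.* Sums of squares of $\mathcal K$-local functions on $Y_N$ form a closed convex cone. Indeed, in an orthonormal basis of the $\mathcal K$-local functions, the trace of a Gram matrix of such a sum equals the mean of the sum. So the Gram matrices of a convergent sequence are bounded. Separation yields a function $\psi$ as in Lemma 6 and a number $\gamma>0$ with $\mathbb E_y\psi\kappa=-2\gamma$. Take $\delta$ as in (2), and put
$$K=\gamma+\max\kappa,\qquad f=(\kappa+\gamma)/K,\qquad\varepsilon=\gamma/K .$$
Then $0<f\le1$ and $\mathbb E_y\psi f\le-\varepsilon$.

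Put $\rho=r+1$. After rescaling, (2) gives $f(h(x))=\operatorname{tr}(A_hB_x)$. Restrict all matrices to the range of $\bar B=\mathbb E_xB_x$, which contains the range of every $B_x$. Replace $B_x$ by $\bar B^{-1/2}B_x\bar B^{-1/2}$ and $A_h$ by $\bar B^{1/2}A_h\bar B^{1/2}$. The factorization is preserved, its order is at most $\rho$, and
$$\mathbb E_xB_x=\mathrm{Id},\qquad\operatorname{tr}A_h=\mathbb E_xf(h(x))\le1 .$$
By Markov's inequality, $\operatorname{tr}B_x\le2\rho$ for at least half of the points $x$. Replace the remaining matrices $B_x$ by zero. Lemma 6 now applies with $\beta=2\rho$. Its function $F$ has degree at most $n$ and satisfies
$$-\mathrm{Id}\preceq F(h)\preceq\mathrm{Id},\qquad\mathbb E_h\operatorname{tr}(A_hF(h))\ge\varepsilon/2 .$$

II. *Two estimates of a moment.* Put $H=\mathrm{Id}+F\succeq0$ and $\mu_k=\mathbb E_h\operatorname{tr}H^k$. Let $\lambda(h)$ be the positive part of the largest eigenvalue of $F(h)$. As $\operatorname{tr}(A_hF(h))\le\lambda(h)$, we have $\mathbb E_h\lambda\ge\varepsilon/2$. Also $(1+\lambda)^k\le1+\operatorname{tr}H^k$. So Jensen's inequality gives
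$$(1+\varepsilon/2)^k\le1+\mu_k.\tag{5}$$

Now let $k=2j+1$. The function $M=H^j$ has degree at most $nj$. Lemma 6 gives
$$\mu_k\le(1+\eta)\mu_{k-1},\qquad\eta=2\bigl(2\rho(1+nj)^n/\tau\bigr)^{1/2}.$$
Hölder's inequality, applied to the eigenvalues of $H$, gives $\mu_{k-1}\le\mu_k^{(k-1)/k}\rho^{1/k}$. Consequently,
$$\mu_k\le\rho(1+\eta)^k.\tag{6}$$

III. *Comparison.* We may suppose $\rho\le\tau$, since otherwise there is nothing to prove. Let $j$ be the least positive integer with
$$\Bigl(\frac{1+\varepsilon/2}{1+\varepsilon/4}\Bigr)^{2j+1}>2\tau .$$
Then $j\le C\log\tau$, where $C$ depends only on $\varepsilon$. If $\eta\le\varepsilon/4$, then (5) and (6) contradict the choice of $j$. Hence $\eta>\varepsilon/4$, that is,
$$2r\ge\rho>\frac{\varepsilon^2\tau}{128\,(1+nj)^n}.$$
This is the required bound. ■

We are ready to state the main result.

**THEOREM 2** *For every $n$ there are $c,\delta>0$ such that the following holds in every situation (S) with $n$ attributes and $\operatorname{card}X_i\ge2$ for all $i$:*

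*(a) there is an exact linear test of size at most $n\tau$;*

*(b) every $\delta$-accurate linear test has size at least $c\tau$;*

*(c) every $\delta$-accurate semidefinite test has size at least $c\tau/(\log\tau)^n$.*

*Proof* Part (a) is Lemma 1. As the state spaces vary, only finitely many pairs $(\mathcal Z,\mathcal K)$ can occur over $N$, where $\mathcal K$ is the class of small sets. For each pair that occurs, Lemma 3 and Corollary 1 provide two NCFs, which we fix once and for all. Apply Propositions 2 and 3 to them, and take the least of the finitely many constants. ■

**COROLLARY 2** *Fix $\mathcal Z$, and let every attribute have $q\ge2$ states. As $q\to\infty$, the least size of an exact linear test is $\Theta(q^w)$, and the least size of an exact semidefinite test is $q^{w-o(1)}$.*

*Proof* Here $\tau=q^w$, and every linear test is a semidefinite test. ■

## 5. APPENDIX: PROOF OF PROPOSITION 1

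We build a pairwise function on countable state spaces and then pass to a finite part. Let $T_1,\dots,T_m$ be disjoint sets. Give each pair of states $a,b$ from different sets an integer *label* $\ell(a,b)=\ell(b,a)$, and put
$$\varphi(t)=\sum_{j<l}\ell(t_j,t_l).$$

A *cube* $Q$ over a nonempty set $J\subset\{1,\dots,m\}$ is a choice of two different states $t_j^0,t_j^1\in T_j$ for each $j\in J$. Its dimension is $\operatorname{card}J$, and its vertices are $t^s=(t_j^{s_j})_{j\in J}$ for $s\in\{0,1\}^J$. For $j<l$ in $J$, its *interactions* are
$$\omega_{jl}=\ell(t_j^1,t_l^1)-\ell(t_j^1,t_l^0)-\ell(t_j^0,t_l^1)+\ell(t_j^0,t_l^0).$$
We write $|Q|=\sum_{j<l}|\omega_{jl}|$. A *completion* of $Q$ is a point $z\in\prod_{j\notin J}T_j$. For a function $g$ on the full product, put
$$\Delta g(Q,z)=\sum_{s\in\{0,1\}^J}(-1)^{\sum_js_j}\,g(t^s,z).$$

**LEMMA 7** *There are countable sets $T_j$ and labels such that $\varphi$ is nonnegative and not identically zero, and the following hold:*

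*(a) Let $E$ be a finite set of states that is disjoint from $T_j$ and meets at most $m-2$ of the other sets. Every integer-valued function on $E$ equals $\ell(v,\cdot)$ for infinitely many $v\in T_j$.*

*(b) Every cube $Q$ of dimension less than $m$ has a completion $z$ with $\varphi(t^s,z)\le2|Q|$ for all $s$.*

*Proof* Start with one state in each set and all labels equal to $1$. We show that any single requirement can be met by adding finitely many states, without changing old labels and while keeping $\varphi\ge0$.

For (a), add a state $v$ with the prescribed labels towards $E$, and give all its other labels a large value $M$. Every full tuple containing $v$ also contains an old state outside $E$. So $\varphi\ge0$ if $M$ is large enough.

For (b), add a new state $z_j$ for each $j\notin J$. The sum of the labels within $t^s$ differs from $\sum\omega_{jl}s_js_l$ by an affine function of $s$ with integer coefficients. We can therefore choose the labels among the new states, and those between new states and states of $Q$, so that
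$$\varphi(t^s,z)=|Q|+\sum_{j<l}\omega_{jl}s_js_l\in[0,2|Q|].$$
Give the value $M$ to every label between a new state and an old state outside $Q$. A full tuple containing a new state either has the form $(t^s,z)$ or contains such a label. Again $\varphi\ge0$ for large $M$.

Each finite stage gives rise to countably many requirements. Schedule the steps so that every requirement is treated infinitely often, and take the union of the stages. ■

**LEMMA 8** *For the function $\varphi$ of Lemma 7, there is no map $g$ from $T_1\times\dots\times T_m$ to a Hilbert space such that $\|g\|^2=\varphi$ and $\Delta g$ vanishes on all cubes of dimension $m$.*

*Proof* Suppose that $g$ exists. We show by downward induction on $k$ that $\Delta g$ vanishes on all cubes of dimension $k$, for all completions.

Let $1\le k<m$, and assume this for $k+1$. Changing one coordinate of a completion then does not change $\Delta g(Q,z)$. So, for cubes of dimension $k$, we may write $D(Q)$ for this vector. By Lemma 7(b),
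$$\|D(Q)\|\le2^k(2|Q|)^{1/2}.\tag{7}$$

We prove $D(Q)=0$ by a second induction, on the number of nonzero interactions of $Q$. If there are none, (7) applies. Otherwise suppose that $\omega=\omega_{12}\ne0$. Keep fixed the states of $Q$ outside $T_1\cup T_2$, and denote their set by $E$. Write $D(a,b;c,d)$ for the value of $D$ on the cube with states $a,b\in T_1$ and $c,d\in T_2$, and suppose that these four states give $Q$. Note the additivity
$$D(a,b;c,d)=D(a,a';c,d)+D(a',b;c,d),$$
which holds in the second pair as well. All new states below are supplied by Lemma 7(a). It applies because $k-1\le m-2$.

I. *We may assume that $a,b$ have equal labels towards $E$, and that $c,d$ do too.* Choose a new $a'\in T_1$ with the labels of $a$ towards $E$ and the labels of $b$ towards $c,d$. The cube $(a',b;c,d)$ has $\omega_{12}=0$ and the same other interactions as $Q$. It contributes zero by the second induction, so we may replace $b$ by $a'$. This leaves $\omega_{12}$ unchanged and creates no new nonzero interaction. Treat the second pair in the same way.

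From now on, every new state of $T_1$ gets the labels of $a$ towards $E$, and every new state of $T_2$ gets the labels of $c$ towards $E$. By the second induction, $D$ vanishes on each cube formed below that has $\omega_{12}=0$.

II. *The vector $D(Q)$ can be reproduced along a chain.* Given $L\ge1$, choose new distinct states $a_0,\dots,a_L\in T_1$ with
$$\ell(a_s,d)-\ell(a_s,c)=s\omega .$$
For each $s=1,\dots,L$, choose a new $e\in T_2$ with
$$\ell(v,e)=\begin{cases}\ell(v,d)&\text{for }v\in\{a,a_{s-1}\},\\ \ell(v,d)-\omega&\text{for }v\in\{b,a_s\}.\end{cases}$$
The interaction $\omega_{12}$ is zero on each of the four cubes
$$(a,b;c,e),\qquad(a_{s-1},a_s;c,e),\qquad(a,a_{s-1};e,d),\qquad(a_s,b;e,d).$$
Additivity therefore gives
$$D(a,b;c,d)=D(a,b;e,d)=D(a_{s-1},a_s;e,d)=D(a_{s-1},a_s;c,d).$$

III. *The vector $D(Q)$ is zero.* Summing over $s$, we get $L\,D(Q)=D(a_0,a_L;c,d)$. The last cube has $\omega_{12}=L\omega$ and the same other interactions as $Q$. By (7),
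$$L\,\|D(Q)\|\le2^k(2L|Q|)^{1/2}.$$
Letting $L\to\infty$ gives $D(Q)=0$.

This completes both inductions. The case $k=1$ says that $g$ is constant, and hence so is $\varphi$. But $\varphi$ has a zero, by Lemma 7(b) applied to a one-dimensional cube, and it is not identically zero. This is a contradiction. ■

*Proof of Proposition 1* Take $\varphi$ from Lemma 7. Exhaust its domain by an increasing sequence of finite product sets, each containing a zero of $\varphi$. The restrictions of $\varphi$ to these sets are pairwise NCFs.

Suppose that each restriction is a sum $\sum_\nu g_\nu^2$ with $\mathcal P$-local $g_\nu$. The corresponding kernels
$$\Gamma(t,t')=\sum_\nu g_\nu(t)g_\nu(t')$$
are positive semidefinite, and $|\Gamma(t,t')|\le(\varphi(t)\varphi(t'))^{1/2}$. A subsequence converges pointwise to a positive semidefinite kernel on the whole countable product. Write the limit as $\langle g(t),g(t')\rangle$, where $g$ takes values in a Hilbert space. Then $\|g\|^2=\varphi$.

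For a cube $Q$ of dimension $m$, we have $\Delta g_\nu(Q)=0$, because each term of $g_\nu$ omits a coordinate. The sum $\sum_\nu(\Delta g_\nu(Q))^2$ is a fixed finite linear combination of values of the kernel. Passing to the limit gives $\|\Delta g(Q)\|^2=0$, contrary to Lemma 8. So one of the restrictions has the required property. ■

## 6. CONCLUSION

The theorems of Vorob'ev, Kellerer, and Studený tell us when the running intersection property makes the marginal problem easy. Theorem 2 describes the probabilistic problem for all the remaining classes. For a fixed number of attributes, no linear test improves on the best decomposable cover by more than a constant factor. No semidefinite test improves on it by more than a polylogarithmic factor. In particular, for all pairs of attributes, searching for the whole simultaneous table is essentially optimal. Theorem 1 gives the structural reason: below the level $w$, some local NCFs have no certificate of nonnegativity by sums of squares.

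The results have three limitations. They concern the size of linear and semidefinite programs, not the running time of arbitrary algorithms. Their constants depend on $n$, and in the semidefinite case they come from a compactness argument. They therefore say nothing about binary attributes with $n$ growing, which is the setting of [1]. Finally, we do not know whether the logarithmic factor in Theorem 2(c) can be removed.
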